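# Limits of Diversification in Robust Portfolio Optimization with Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove lower bounds on the worst-case Conditional Value-at-Risk (CVaR) of a portfolio when the loss distribution is known only through overlapping marginals on a regular cover. Short sales are allowed, and risk is measured by the excess of CVaR over the mean. For three families of marginals, we show that every portfolio is matched, up to a factor independent of the number of assets, by a portfolio with the same budget and expected return that uses only two subsets of the cover. For normal variance mixtures the factor is one, while no finite factor works for normal marginals on an irregular cover. For arbitrary independent losses it is at most 25. For log-concave marginals it depends only on the subset size and the confidence level, and we determine its sharp asymptotics as the level tends to one. In particular, with log-concave bivariate marginals on any tree, four assets come within a factor 2.81 of the optimal robust portfolio at the 95% level.

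*Key words:* distributionally robust optimization, overlapping marginals, diversification, log-concave distributions

## 1. Introduction

An investor who knows only the univariate distributions of the losses must allow for comonotonicity, and worst-case CVaR then gives no credit for diversification. Pflug and Pohl (2018) showed that the optimal portfolio concentrates in a single asset under complete dependence uncertainty. Chen et al. (2022) and Liu and Liu (2026) studied this effect further. Non-overlapping multivariate marginals only move it from assets to blocks, since different blocks can still be comonotonic.

Overlapping marginals appear to offer a way out, because they link all the assets. Doan et al. (2015) showed that for discrete marginals on a regular cover, the robust portfolio solves a linear program. They selected the cover with spanning tree and fill-in heuristics. Dhara et al. (2021) extended the tree model to inexact bivariate marginals, and Padmanabhan and Natarajan (2021) computed tail bounds on trees. Zhao (2026) studied when all the bivariate marginals identify CVaR if the joint density is required to be log-concave. These papers compute or identify bounds. We ask how much diversification the model can certify with the best possible regular cover. We are not aware of an earlier answer for covers with overlap.

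### 1.1. Problem Setup

Let $\tilde{\boldsymbol c}$ be the vector of losses of $N$ assets, with finite mean $\boldsymbol m$. Let $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ be a cover of $\{1,\dots,N\}$ in which no subset contains another. Its *width* is $k=\max_r|\mathcal J_r|$. A bold vector with subscript $r$ is the subvector indexed by $\mathcal J_r$, and $\boldsymbol e$ is the vector of ones.

We are given distributions $\theta_r$ of the subvectors $\tilde{\boldsymbol c}_r$. They are *consistent*, meaning that they agree on all overlaps. We assume that no $\theta_r$ is concentrated on a hyperplane. The Fréchet class $\Theta_{\mathcal E}$ consists of all joint distributions with these marginals. No shape restriction is placed on its members.

The cover is *regular* if it can be ordered so that each subset meets the union of its predecessors inside a single predecessor. Consistent marginals on a regular cover always have a joint extension (Vorob'ev 1962, Kellerer 1964). The edges of a tree form a regular cover of width two.

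Fix $\alpha\in(0,1)$, and put $p=1-\alpha$ and $L=\ln(1/p)$. We use the representation
$$\mathrm{CVaR}^\theta_\alpha(\tilde y)=\max\{\mathbb E_\nu[\tilde y]:\ \nu\text{ a probability measure},\ \nu\le\theta/p\},$$
and call such a $\nu$ a *tail measure* of $\theta$. The *risk premium* is $\pi^\theta(\tilde y)=\mathrm{CVaR}^\theta_\alpha(\tilde y)-\mathbb E_\theta[\tilde y]$. The worst-case premium of a portfolio $\boldsymbol x\in\Re^N$ is
$$W(\boldsymbol x)=\sup_{\theta\in\Theta_{\mathcal E}}\pi^\theta(\tilde{\boldsymbol c}^T\boldsymbol x).$$
The robust problem minimizes $\boldsymbol m^T\boldsymbol x+W(\boldsymbol x)$ subject to $\boldsymbol e^T\boldsymbol x=1$ and a target return. As in the experiments of Doan et al. (2015), short sales are allowed.

### 1.2. Main Results

We look for a factor $\Gamma$ with the following property. For every $\boldsymbol x$ there is an $\boldsymbol x'$, supported on the union of two subsets and with the same budget and expected return, such that $W(\boldsymbol x')\le\Gamma W(\boldsymbol x)$. The bounds in Table 1 hold for every $N$ and every regular cover of width $k$.

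**Table 1.** The best factor $\Gamma$ for three families of marginals.

| Marginals | Upper bound | Lower bound |
|---|---|---|
| Normal variance mixtures | $1$ | $1$ |
| Independent losses | $25$ | $1$ |
| Log-concave, $\alpha$ fixed | $2+3k/L$ | order $\sqrt k$ |
| Log-concave, $k=2$, $\alpha=0.95$ | $2.81$ | $1.39$ |
| Log-concave, $k\ge2$ fixed, $\alpha\to1$ | $1+(2k-2+o(1))\ln L/L$ | the same |

In Section 2, we reduce the question to a comparison of $W$ with an elementary splitting bound. In Section 3, we make the comparison for the three families. In Section 4, we derive limits on every method of selecting the cover. Section 5 concludes.

## 2. The Splitting Bound

For $\boldsymbol y$ supported on $\mathcal J_r$, the premium $P_r(\boldsymbol y)=\pi^{\theta_r}(\tilde{\boldsymbol c}^T\boldsymbol y)$ is known exactly. Define
$$S(\boldsymbol x)=\min\Big\{\sum_r P_r(\boldsymbol y^r):\ \sum_r\boldsymbol y^r=\boldsymbol x,\ \boldsymbol y^r\text{ supported on }\mathcal J_r\Big\}.$$
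Each $P_r$ is sublinear and positive away from zero, so the minimum is attained. Subadditivity of CVaR gives $W\le S$. This is the variable splitting idea of Embrechts and Puccetti (2010) and Puccetti and Rüschendorf (2012), applied to CVaR with the best split.

Let
$$\mathcal D_r=\{\mathbb E_\nu[\tilde{\boldsymbol c}_r]-\boldsymbol m_r:\ \nu\text{ a tail measure of }\theta_r\},\qquad \mathcal U=\{\boldsymbol u\in\Re^N:\ \boldsymbol u_r\in\mathcal D_r\ \ \forall r\}.$$
The set $\mathcal D_r$ is the centered zonoid region of Koshevoy and Mosler (1997). It is compact and convex, has support function $P_r$, and contains zero in its interior. A linear form $\boldsymbol u$ lies below $S$ exactly when its restrictions lie below every $P_r$. Since $S$ is sublinear, it follows that
$$S(\boldsymbol x)=\max_{\boldsymbol u\in\mathcal U}\boldsymbol u^T\boldsymbol x.\tag{1}$$

Thus $S$ asks only that the tail measures have consistent means. To bound $W$ from below, we need tail measures that are themselves consistent. The next lemma uses the mixture construction of Doan et al. (2015, Theorem 1).

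**Lemma 1.** *Let $\mathcal E$ be regular and $\lambda>0$. Suppose that for each $\boldsymbol u\in\mathcal U$ there are consistent tail measures $\nu_r$ of $\theta_r$ with means $\boldsymbol m_r+\lambda\boldsymbol u_r$. Then $W\ge\lambda S$.*

*Proof.* The probability measures $\nu_r'=(\theta_r-p\nu_r)/(1-p)$ are also consistent. Let $\nu$ and $\nu'$ be joint extensions of the two families. Then $\theta=p\nu+(1-p)\nu'$ lies in $\Theta_{\mathcal E}$ and has $\nu$ as a tail measure. Hence $W(\boldsymbol x)\ge\lambda\boldsymbol u^T\boldsymbol x$, and (1) applies. □

The ratio $S/W$ measures exactly what can be gained by using more than two subsets.

**Proposition 1.** *(a) For every $\boldsymbol x$ there is an $\boldsymbol x'$, supported on the union of at most two subsets, with $\boldsymbol e^T\boldsymbol x'=\boldsymbol e^T\boldsymbol x$, $\boldsymbol m^T\boldsymbol x'=\boldsymbol m^T\boldsymbol x$ and $W(\boldsymbol x')\le S(\boldsymbol x)$. If all the means are equal, one subset suffices.*

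*(b) Suppose $S(\boldsymbol x)>\gamma W(\boldsymbol x)$ for some $\boldsymbol x$ and $\gamma>0$. Then two disjoint copies of the instance, after an affine change of each coordinate, form an instance for which the factor $\Gamma=\gamma$ fails.*

*Proof.* (a) Take an optimal split $(\boldsymbol y^r)$. Minimize $\sum_rt_rP_r(\boldsymbol y^r)$ over $\boldsymbol t\ge0$, subject to $\sum_rt_r\boldsymbol y^r$ having the same budget and mean as $\boldsymbol x$. This linear program is feasible at $\boldsymbol t=\boldsymbol e$, is bounded below, and has two equality constraints. A basic optimal solution has at most two positive entries, and we take $\boldsymbol x'=\sum_rt_r\boldsymbol y^r$. If the means are equal, the second constraint is redundant.

(b) Since $\mathcal U$ is convex with nonempty interior, some $\boldsymbol u\in\mathcal U$ has no zero entry and satisfies $\boldsymbol u^T\boldsymbol x>\gamma W(\boldsymbol x)$. Replace $\tilde c_i$ by $(\tilde c_i-m_i)/u_i$. In the new instance $\boldsymbol e\in\mathcal U$, so $P_r(\boldsymbol y)\ge\boldsymbol e^T\boldsymbol y$. The portfolio $\hat x_i=u_ix_i/\boldsymbol u^T\boldsymbol x$ has budget one and $W(\hat{\boldsymbol x})<1/\gamma$.

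Take two copies and add one to every loss in the second. The portfolio $(\hat{\boldsymbol x}/2,\hat{\boldsymbol x}/2)$ has worst-case premium below $1/\gamma$. Any portfolio with the same budget and mean invests $1/2$ in each copy. If it uses only two subsets, it uses one from each copy. The two losses can then be comonotonic, so its worst-case premium is at least $1/2+1/2=1$. □

## 3. Lower Bounds for a Regular Cover

### 3.1. Normal Variance Mixtures

Suppose $\theta_r$ is the distribution of $\boldsymbol m_r+\sqrt{\tilde\tau}\,\tilde{\boldsymbol g}_r$ with $\tilde{\boldsymbol g}_r\sim N(\boldsymbol 0,\Sigma_r)$. The matrices $\Sigma_r$ are positive definite and agree on overlaps. The variable $\tilde\tau>0$ is independent of $\tilde{\boldsymbol g}_r$, has the same distribution for all $r$, and satisfies $\mathbb E\sqrt{\tilde\tau}<\infty$. This family includes the normal distributions and the Student $t$ distributions with finite mean.

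**Theorem 1.** *(a) For these marginals on a regular cover, $W=S$.*

*(b) For every irregular cover, there are normal marginals with $\Theta_{\mathcal E}\ne\emptyset$ and a portfolio with $W(\boldsymbol x)=0<S(\boldsymbol x)$.*

*Proof.* (a) Let $\tilde z$ be standard normal and independent of $\tilde\tau$, and put $\kappa=\mathrm{CVaR}_\alpha(\sqrt{\tilde\tau}\tilde z)$. Then $P_r(\boldsymbol y)=\kappa(\boldsymbol y_r^T\Sigma_r\boldsymbol y_r)^{1/2}$. Hence $\boldsymbol u\in\mathcal U$ means that $\boldsymbol w=\boldsymbol u/\kappa$ satisfies $\boldsymbol w_r^T\Sigma_r^{-1}\boldsymbol w_r\le1$ for all $r$.

For each $r$, we can therefore make $(\tilde z,\tilde{\boldsymbol g}_r)$ jointly normal, independent of $\tilde\tau$, with $\mathrm{Cov}(\tilde z,\tilde{\boldsymbol g}_r)=\boldsymbol w_r$. Let $\nu_r$ be the distribution of $\boldsymbol m_r+\sqrt{\tilde\tau}\tilde{\boldsymbol g}_r$ given that $\sqrt{\tilde\tau}\tilde z$ exceeds its $\alpha$-quantile. It is a tail measure with mean $\boldsymbol m_r+\kappa\boldsymbol w_r$. Its projection on an overlap depends only on the entries of $\boldsymbol m$, $\boldsymbol w$ and $\Sigma_r$ in that overlap. Lemma 1 applies with $\lambda=1$.

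(b) Join two assets by an edge if they share a subset. By Beeri et al. (1983), an irregular cover has either a clique $\mathcal Q$ contained in no subset, or a chordless cycle $\mathcal Q$ of length $n\ge4$. Make the assets outside $\mathcal Q$ independent standard normal.

In the first case, let the losses in $\mathcal Q$ be centered normal with covariance $I-\boldsymbol e\boldsymbol e^T/|\mathcal Q|$. Every proper principal submatrix is positive definite. The marginals fix all covariances within $\mathcal Q$, so $\sum_{i\in\mathcal Q}\tilde c_i=0$ throughout $\Theta_{\mathcal E}$.

In the second case, number the cycle $1,\dots,n$. Put $\tilde c_j=\tilde z_1\cos j\delta+\tilde z_2\sin j\delta$, where $\tilde z_1,\tilde z_2$ are independent standard normal and $n\delta$ is a straight angle. Each subset meets $\mathcal Q$ in at most two assets, so its marginal is nondegenerate. Under any $\theta\in\Theta_{\mathcal E}$, the $L^2$ angle between consecutive losses is $\delta$, and the angle between $\tilde c_1$ and $\tilde c_n$ is $(n-1)\delta$. The triangle inequality forces the angle between $\tilde c_1$ and $\tilde c_3$ to be $2\delta$. Hence $\tilde c_1-2\tilde c_2\cos\delta+\tilde c_3$ has variance zero.

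In both cases $W(\boldsymbol x)=0$ for some $\boldsymbol x\ne\boldsymbol 0$, whereas $S$ is positive away from zero. □

The linear algebra behind this theorem is that of chordal matrix completion (Grone et al. 1984), and the angle argument is standard for cycles (Barrett et al. 1993). For the optimal portfolio, regularity has a cost: the property that makes the model tractable also forces it, for normal marginals, to have an optimum on two subsets whenever it has an optimum.

### 3.2. Log-Concave Marginals

Let $\Gamma(k,\alpha)$ be the supremum of $S(\boldsymbol x)/W(\boldsymbol x)$ over all $N$, all regular covers of width at most $k$, all consistent marginals with log-concave densities, and all $\boldsymbol x\ne\boldsymbol 0$. By Proposition 1, it is also the best factor $\Gamma$ for this family. Let $\tilde G_k$ be a sum of $k$ independent standard exponential variables, and let $\kappa_\alpha$ be the CVaR of a standard normal variable.

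**Theorem 2.** *(a) Let $g=\mathrm{CVaR}_\alpha(\tilde G_k)$. If $\lambda\in(0,1)$ satisfies*
$$\lambda g-k\ln(1-\lambda)\le L,\tag{2}$$
*then $\Gamma(k,\alpha)\le1/\lambda$. In particular, $\Gamma(k,\alpha)\le2+3k/L$ and $\Gamma(2,0.95)<2.81$.*

*(b) For fixed $k\ge2$, as $\alpha\to1$,*
$$\Gamma(k,\alpha)=1+(2k-2+o(1))\frac{\ln L}{L}.$$

*(c) For fixed $\alpha$, as $k\to\infty$, $\Gamma(k,\alpha)\ge(2\kappa_\alpha+o(1))\sqrt k/(L+1)$. Also, $\Gamma(2,0.95)>1.39$.*

We prove (a) here. The lower bounds are in Section 3.2.1, and the upper bound in (b) is in the Appendix.

Write a log-concave density on $\Re^d$ as $f=f_{\max}e^{-V}$, where $V$ is convex and lower semicontinuous with $\min V=0$. The following comparison is of a known type (see Fradelizi et al. 2016).

**Lemma 2.** *If $\tilde{\boldsymbol c}$ has density $f$, then $V(\tilde{\boldsymbol c})$ is stochastically smaller than $\tilde G_d$.*

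*Proof.* By the Brunn–Minkowski inequality, $v(s)=\mathrm{vol}\{V\le s\}^{1/d}$ is concave on $[0,\infty)$. The distribution of $V(\tilde{\boldsymbol c})$ consists of a possible atom at zero and a density proportional to $v^{d-1}v'e^{-s}$. Its ratio to the density of $\tilde G_d$ is proportional to $(v(s)/s)^{d-1}v'(s)$, which is nonincreasing. □

*Proof of Theorem 2(a).* Assume $\boldsymbol m=\boldsymbol 0$ and fix $\boldsymbol u\in\mathcal U$. Let $\nu_r$ be the distribution of
$$(1-\lambda)\tilde{\boldsymbol c}_r+\lambda\boldsymbol u_r.$$
The map acts coordinate by coordinate, so these measures are consistent. Their means are $\lambda\boldsymbol u_r$.

Let $f_{\max}e^{-V}$ be the density $f$ of $\theta_r$, in dimension $d\le k$. Since $\boldsymbol u_r$ is the mean of a tail measure, Jensen's inequality and Lemma 2 give
$$V(\boldsymbol u_r)\le\mathrm{CVaR}_\alpha(V(\tilde{\boldsymbol c}_r))\le g.$$
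At $\boldsymbol y=(1-\lambda)\boldsymbol z+\lambda\boldsymbol u_r$, convexity gives $V(\boldsymbol y)\le V(\boldsymbol z)+\lambda g$. The density of $\nu_r$ at $\boldsymbol y$ is therefore
$$(1-\lambda)^{-d}f(\boldsymbol z)\le(1-\lambda)^{-k}e^{\lambda g}f(\boldsymbol y)\le f(\boldsymbol y)/p.$$
So $\nu_r$ is a tail measure, and Lemma 1 applies.

Jensen's inequality also gives $e^{g/2}\le\mathbb E[e^{\tilde G_k/2}]/p=2^k/p$, that is,
$$g\le2L+2k\ln2.\tag{3}$$
Since $-\ln(1-\lambda)\le2\lambda\ln2$ for $\lambda\le1/2$, the value $\lambda=L/(2L+4k\ln2)$ satisfies (2). For $k=2$ and $\alpha=0.95$, we have $g=5.9179\ldots$ and $L=2.9957\ldots$, and $\lambda=0.356$ satisfies (2). □

Shrinking a measure toward a point is a familiar device, used for example by Blum and Kalai (1999) for universal portfolios. Its advantage here is that the cost is paid separately in each subset, so nothing accumulates along the cover.

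#### 3.2.1. Example

Let $\tilde{\boldsymbol z}$ have $k-1$ independent coordinates with density $e^{-|z|}/2$, and put $\tilde R=\|\tilde{\boldsymbol z}\|_1$. For $j=1,2$, let $\tilde y_j=\tilde R+\tilde E_j$, where $\tilde E_j$ is standard exponential and independent of $\tilde{\boldsymbol z}$. The cover has the two subsets $(\tilde{\boldsymbol z},\tilde y_1)$ and $(\tilde{\boldsymbol z},\tilde y_2)$. Each has the log-concave density $2^{1-k}e^{-y}\mathbb I\{y\ge\|\boldsymbol z\|_1\}$, and $\tilde y_j$ is distributed as $\tilde G_k$.

Consider the portfolio with loss $\tilde y_1-M\tilde y_2$, where $M\ge1$ and $(k-1)\ln M\le L$. Let $q$ be the $p$-quantile of $\tilde G_k$. Condition the first marginal on the upper tail of $\tilde y_1$, and the second on $\tilde y_2\le q$. By symmetry, both tail measures give $\tilde{\boldsymbol z}$ mean zero. So (1) yields
$$S\ge\pi(\tilde G_k)+M\pi(-\tilde G_k)\ge g-k+M(k-q).\tag{4}$$

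To bound $W$, write the loss as $[\tilde E_1-(M-1)\tilde R]-M\tilde E_2$. The marginals determine the distribution of each of the two terms. The first exceeds $t\ge0$ with probability $e^{-t}M^{1-k}$, so its CVaR is $L-(k-1)\ln M+1$. Its mean is $1-(M-1)(k-1)$. The second term has premium at most $M$. Hence
$$W\le L-(k-1)\ln M+kM-(k-1).\tag{5}$$

For part (c), take $M=1$, so that $W\le L+1$. By the central limit theorem and uniform integrability, $\pi(\pm\tilde G_k)=(\kappa_\alpha+o(1))\sqrt k$. For $k=2$ and $\alpha=0.95$, we have $q<0.356$, so $S/W\ge(g-q)/(L+1)>1.39$.

For part (b), take $M=L/\ln L$. The inequality $\mathbb P(\tilde G_k>t)\ge t^{k-1}e^{-t}/(k-1)!$ gives $g\ge L+(k-1)\ln L-O(1)$. Also $q=O(p^{1/k})$, so $Mq\to0$. Then (4) and (5) give
$$S-W\ge(k-1)(\ln L+\ln M)-O(1),\qquad W\le(1+o(1))L.$$
This is the lower bound in (b).

### 3.3. Independent Losses

For independent losses, neither a shape assumption nor a bound on the width is needed.

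**Theorem 3.** *Let $\mathcal E$ be regular, and let each $\theta_r$ be the product of its univariate marginals $\mu_i$. These may be arbitrary nonconstant distributions with finite mean. Then $S\le25\,W$ for every $\alpha\in(0,1)$.*

A product of tilted univariate marginals is consistent, but its density can be far larger than $1/p$. We therefore tilt the assets one at a time, and only where the density built so far leaves room. The rule is modeled on the threshold policies of Alaei (2014) for online allocation. Put $\psi(t)=t\ln t-t+1$, and let $H(h)=\mathbb E[\psi(h)]$ be the relative entropy of a density $h$.

**Lemma 3.** *In the setting of Theorem 3, let $\phi_i\ge-1$ have mean zero under $\mu_i$. Let $T>1$ satisfy $T(1+\phi_i/2)\le1/p$ for all $i$, and let $B>0$. Suppose that either*

*(i) $\sum_{i\in\mathcal J_r}H(1+\phi_i)\le B\,\psi(T)/T$ for all $r$, or*

*(ii) $\sum_{i\in\mathcal J_r}\mathbb E[\phi_i^+]\le B(1-1/T)$ for all $r$.*

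*Put $\lambda=1/(B+2)$. Then there is a joint distribution $\nu$ whose projection on each $\mathcal J_r$ is a tail measure of $\theta_r$, and whose $i$th marginal is $(1+\lambda\phi_i)\mu_i$.*

*Proof.* List the assets in order of first appearance in the regular ordering of the cover. If $i$ first appears in $\mathcal J_r$, let $\mathcal K_i$ be the set of earlier assets in $\mathcal J_r$. Every $\mathcal J_r$ equals $\mathcal K_i\cup\{i\}$ for its last asset $i$. By regularity, every nonempty $\mathcal K_i$ lies in $\mathcal K_j\cup\{j\}$ for some earlier $j$.

Suppose $\nu$ has been defined on the assets before $i$. Let $\rho$ be the density of its projection on $\mathcal K_i$ with respect to the product measure, with $\rho=1$ if $\mathcal K_i$ is empty. Given the earlier assets, draw $\tilde c_i$ from $(1+a_i\phi_i)\mu_i$, where
$$a_i=\frac{\lambda\,\mathbb I\{\rho\le T\}}{\nu(\rho\le T)}.$$
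We show by induction that $a_i$ is well defined and at most $1/2$, and that the density on $\mathcal K_i\cup\{i\}$ is at most $1/p$. Note that $\mathbb E_\nu[a_i]=\lambda$, which gives the stated marginals.

For $j\in\mathcal K_i$, the conditional density of $\tilde c_j$ given the earlier assets of $\mathcal K_i$ is $1+\bar a_j\phi_j$. Here $\bar a_j$ is a conditional expectation of $a_j$, so it lies in $[0,1/2]$ and has mean $\lambda$. The chain rule and convexity of relative entropy give the first inequality below. Coupling the coordinates one at a time gives the second, which bounds the total variation distance:
$$H(\rho)\le\lambda\sum_{j\in\mathcal K_i}H(1+\phi_j),\qquad \mathbb E[(\rho-1)^+]\le\lambda\sum_{j\in\mathcal K_i}\mathbb E[\phi_j^+].$$
The functions $\psi(t)/t$ and $1-1/t$ increase for $t\ge1$. Hence the two left sides are at least $\nu(\rho>T)\psi(T)/T$ and $\nu(\rho>T)(1-1/T)$, respectively. Under either hypothesis, $\nu(\rho>T)\le\lambda B=1-2\lambda$. So $a_i\le1/2$.

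The new density is $\rho(1+a_i\phi_i)$. Where $\rho>T$, it equals $\rho$, which is at most $1/p$ by induction. Elsewhere it is at most $T(1+\sup\phi_i/2)\le1/p$. □

*Proof of Theorem 3.* The identity $(1-\alpha)\pi_\alpha(\tilde y)=\alpha\,\pi_{1-\alpha}(-\tilde y)$, where the subscript is the confidence level, lets us assume $p\le1/2$.

Fix $\boldsymbol u\in\mathcal U$, and for each $r$ choose a tail measure with mean $\boldsymbol m_r+\boldsymbol u_r$. Its relative entropy with respect to $\theta_r$ is at most $L$. Since $\theta_r$ is a product, the relative entropies of its univariate marginals sum to at most $L$. For each asset $i$, compare the marginal densities obtained from the subsets containing $i$, and let $h_i$ be one with the least relative entropy. Then
$$0\le h_i\le1/p,\qquad\mathbb E[h_i\tilde c_i]=m_i+u_i,\qquad\sum_{i\in\mathcal J_r}H(h_i)\le L\quad\forall r.$$
Put $A=e^{L/2}$ and $q_i=\mathbb E[(h_i-A)^+]$. Since $h_i\le A^2$, we have $q_i\le1-1/A\le A-1$. Write $h_i-1=\phi_i'+\phi_i''$, where
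$$\phi_i'=\min(h_i,A)+q_i-1,\qquad\phi_i''=(h_i-A)^+-q_i.$$
Both functions have mean zero and are at least $-1$.

*The first part.* We have $\phi_i'\le2(A-1)$, so $A(1+\phi_i'/2)\le1/p$. If $q_i>0$, convexity of $\psi$ gives
$$H(h_i)-H(1+\phi_i')\ge\mathbb E[\phi_i''\ln(1+\phi_i')]\ge0,$$
because both factors are nondecreasing in $h_i$ and the first has mean zero. If $q_i=0$, the two entropies are equal. The ratio of $L$ to $\psi(A)/A=L/2-1+e^{-L/2}$ decreases in $L$, and is below 13 at $L=\ln2$. So Lemma 3(i) applies with $T=A$ and $B=13$. It gives a distribution $\nu'$ with $\lambda=1/15$.

*The second part.* Since $\psi(t)\ge(t-A)^+\ln A$, we have
$$\sum_{i\in\mathcal J_r}\mathbb E[(\phi_i'')^+]\le\sum_{i\in\mathcal J_r}q_i\le2.$$
Also $\frac43(1+\phi_i''/2)\le\frac23(1+1/p)\le1/p$. So Lemma 3(ii) applies with $T=4/3$ and $B=8$. It gives a distribution $\nu''$ with $\lambda=1/10$.

The mixture $\frac35\nu'+\frac25\nu''$ has marginal densities $1+(h_i-1)/25$, and hence mean $\boldsymbol m+\boldsymbol u/25$. Its projections are consistent tail measures, so Lemma 1 applies. □

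## 4. Robust Portfolio Optimization

We now fix the true distribution of the losses and let the cover vary. For a given expected return and unit budget, let $\Pi_j$ be the infimum of the true premium over portfolios with at most $j$ assets. Let $W_k^*$ be the infimum of $W$ over all portfolios with this return and budget, and over all regular covers of width at most $k$.

**Corollary 1.** *Suppose the true distribution is not concentrated on a hyperplane, and is a normal variance mixture, a log-concave distribution, or a product. Let $\Gamma$ be $1$, $\Gamma(k,\alpha)$, or $25$, respectively. Then*
$$\Pi_{2k}/\Gamma\le W_k^*\le\Pi_k.$$
*If all the means are equal, $\Pi_{2k}$ can be replaced by $\Pi_k$.*

*Proof.* Each family is closed under taking marginals. The portfolio $\boldsymbol x'$ in Proposition 1(a) has at most $2k$ assets, or $k$ if the means are equal. Its true premium is at most $W(\boldsymbol x')\le\Gamma W(\boldsymbol x)$. For the upper bound, place any $k$ assets in one block of a partition. □

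The next bound allows arbitrary dependence through common factors.

**Corollary 2.** *Let $\tilde{\boldsymbol c}=\tilde{\boldsymbol f}+\tilde{\boldsymbol\epsilon}$, where $\tilde{\boldsymbol f}$ is any integrable random vector. Let the $\tilde\epsilon_i$ be nonconstant, centered, mutually independent and independent of $\tilde{\boldsymbol f}$. For every regular cover of width at most $k$ and every $\boldsymbol x$ with $\boldsymbol e^T\boldsymbol x=1$,*
$$W(\boldsymbol x)\ge\tfrac1{25}\min\{\pi(\tilde{\boldsymbol\epsilon}^T\boldsymbol y):\ \boldsymbol e^T\boldsymbol y=1,\ \boldsymbol y\text{ has at most }k\text{ nonzero entries}\}.$$
*If $\tilde\epsilon_i\sim N(0,\sigma^2)$, then $W(\boldsymbol x)\ge\kappa_\alpha\sigma/\sqrt k$, and this is attained when $\tilde{\boldsymbol f}=\boldsymbol 0$ and $N\ge k$.*

*Proof.* Adding an independent copy of $\tilde{\boldsymbol f}$ maps the Fréchet class of $\tilde{\boldsymbol\epsilon}$ into that of $\tilde{\boldsymbol c}$. By Jensen's inequality, it does not decrease the premium. Apply Proposition 1(a) to $\tilde{\boldsymbol\epsilon}$, together with Theorem 3 or Theorem 1. Equality holds for equal weights on one subset of size $k$. □

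We make four comments on the scope of these results.

(a) With normal losses and equal means, $W_k^*=\Pi_k$. Selecting the best regular cover is then exactly cardinality-constrained portfolio selection, and overlap brings no improvement over a partition.

(b) In the normal case of Corollary 2 with $\tilde{\boldsymbol f}=\boldsymbol 0$, the true premium of equal weights on all assets is $\kappa_\alpha\sigma/\sqrt N$. Certifying it within a constant factor requires subsets whose size is proportional to $N$.

(c) The bounds survive rounding, up to the rounding error. Round each loss to a function $\hat c_i$ of $\tilde c_i$ with the same mean, and let $\delta=\max_{i,\pm}\mathrm{CVaR}_\alpha(\pm(\tilde c_i-\hat c_i))$. Rounding maps $\Theta_{\mathcal E}$ into the Fréchet class of the rounded marginals. By subadditivity, the rounded worst-case premium is at least $W(\boldsymbol x)-\delta\|\boldsymbol x\|_1$.

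(d) Some assumption on the marginals is necessary. Take the cover $\{\{1,2\},\{2,3\}\}$, with $\tilde c_2$ uniform on $\{-1,0,1\}$ and $\tilde c_1=\tilde c_3=\tilde c_2^{\,2}$. Then $W=0<S$ at $\boldsymbol x=(1,0,-1)$. In particular, our theorems do not cover arbitrary empirical marginals, and they make no claim about out-of-sample performance.

## 5. Conclusion

For normal variance mixtures, log-concave marginals and independent losses, a regular cover certifies at most a bounded multiple of the diversification available in two of its subsets. The multiple does not grow with the number of assets. In these families, a better heuristic for the cover cannot remove this limit. Larger subsets or irregular covers are needed.

Two questions remain open. For log-concave marginals at a fixed confidence level, we have placed the factor between order $\sqrt k$ and order $k$, but have not determined its order. For independent losses, we have not tried to find the best constant.

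## Appendix: Proof of the Upper Bound in Theorem 2(b)

We refine the proof of part (a) by spreading the shrunken measure along the direction $\boldsymbol u$. Let $\theta$ have mean zero and density $f=f_{\max}e^{-V}$ on $\Re^d$, and let $\boldsymbol u$ be the mean of a tail measure. Lemma 2 and Jensen's inequality give $V(\boldsymbol 0)\le d$. Put
$$b=V(\boldsymbol u),\qquad\omega=\sup_{\boldsymbol z}\int_\Re e^{-V(\boldsymbol z+t\boldsymbol u)/2}\,dt.$$

**Lemma 4.** *If $b\ge2d$, then $\omega e^b\le2^{d+2}e^2\,b^{d-2}/p$.*

*Proof.* A tail measure has a density, so $\boldsymbol u$ is interior to $\{V<\infty\}$. Let $\boldsymbol\xi$ be a subgradient of $V$ at $\boldsymbol u$. Then $\boldsymbol\xi^T\boldsymbol u\ge b-V(\boldsymbol 0)\ge b/2$. Let $\mathcal H=\{\boldsymbol z:\boldsymbol\xi^T\boldsymbol z\ge\boldsymbol\xi^T\boldsymbol u\}$.

A real log-concave variable exceeds its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.4). Apply this to $\boldsymbol\xi^T\tilde{\boldsymbol c}$ conditioned on exceeding its $\alpha$-quantile. Since $\boldsymbol\xi^T\boldsymbol u\le\mathrm{CVaR}_\alpha(\boldsymbol\xi^T\tilde{\boldsymbol c})$, we obtain $\theta(\mathcal H)\ge p/e$.

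For $\boldsymbol w\in\boldsymbol u^\perp$, define the convex function $\bar V(\boldsymbol w)=\inf_tV(\boldsymbol w+t\boldsymbol u)$, and put $I=\int_{\boldsymbol u^\perp}e^{-\bar V}$. The line $\boldsymbol w+t\boldsymbol u$ meets $\mathcal H$ in a half-line $t\ge t_0$. On it, $V\ge b+(t-t_0)b/2$, and so
$$V\ge(1-1/b)\big(b+(t-t_0)b/2\big)+\bar V(\boldsymbol w)/b.$$
Dilating about a minimizer of $\bar V$ shows that $\int e^{-\bar V/b}\le b^{d-1}I$. Integrating first in $t$ and then in $\boldsymbol w$, we get
$$p/e\le\theta(\mathcal H)\le4e^{1-b}\,b^{d-2}f_{\max}\|\boldsymbol u\|_2\,I.\tag{6}$$

It remains to prove an inequality of Rogers–Shephard type. Let $F(\boldsymbol w)=\int e^{-V(\boldsymbol w+t\boldsymbol u)}dt$, so that $f_{\max}\|\boldsymbol u\|_2\int_{\boldsymbol u^\perp}F=1$. Fix $\boldsymbol w_1\in\boldsymbol u^\perp$. Taking midpoints between the line over $\boldsymbol w_1$ and a near-minimizer of $V$ on the line over $\boldsymbol w$ gives
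$$F\Big(\frac{\boldsymbol w+\boldsymbol w_1}2\Big)\ge\frac12e^{-\bar V(\boldsymbol w)/2}\int e^{-V(\boldsymbol w_1+t\boldsymbol u)/2}dt.$$
Integrate in $\boldsymbol w$, use $e^{-\bar V/2}\ge e^{-\bar V}$, and take the supremum over $\boldsymbol w_1$. This yields $f_{\max}\|\boldsymbol u\|_2\,I\omega\le2^d$. Together with (6), it proves the lemma. □

Now fix $k\ge2$, assume $\boldsymbol m=\boldsymbol 0$, and take $L$ large in terms of $k$. Put $\varepsilon=(2k-2)\ln L/L$ and $\lambda=1-\varepsilon$. For $\boldsymbol u\in\mathcal U$, let $\nu_r$ be the distribution of $\varepsilon\tilde{\boldsymbol c}_r+\tilde s\boldsymbol u_r$, where $\tilde s$ is independent and uniform on $[\lambda-1/L,\lambda]$. These measures are consistent and have means $(\lambda-1/(2L))\boldsymbol u_r$. By Lemma 1, it suffices to show that they are tail measures.

Fix $r$ and drop the subscript. For a point $\boldsymbol y$, put $\boldsymbol z_s=(\boldsymbol y-s\boldsymbol u)/\varepsilon$. Then $\boldsymbol y=\varepsilon\boldsymbol z_s+s\boldsymbol u+(\lambda-s)\boldsymbol 0$ is a convex combination, so $V(\boldsymbol y)\le\varepsilon V(\boldsymbol z_s)+\lambda b+1$. Equivalently,
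$$f(\boldsymbol z_s)\le f(\boldsymbol y)\,e^{\lambda b+1}e^{-\lambda V(\boldsymbol z_s)}.$$
Since $\lambda\ge1/2$, it follows that
$$\frac{d\nu}{d\theta}(\boldsymbol y)\le\varepsilon^{-d}e^{\lambda b+1}\,L\int_{\lambda-1/L}^{\lambda}e^{-\lambda V(\boldsymbol z_s)}ds\le\varepsilon^{-d}e^{\lambda b+1}\min\{1,L\varepsilon\omega\}.$$

If $b\le L-k\ln L-1$, the right side is at most $L^ke^{b+1}\le e^L$.

Otherwise, (3) gives $L-k\ln L-1<b\le3L$. Then $\varepsilon b\ge(2k-2)\ln L-1$ for large $L$. By Lemma 4, with constants depending only on $k$,
$$\frac{d\nu}{d\theta}\le C\,(L/\varepsilon)^{d-1}e^{L-\varepsilon b}\le C'\,\frac{e^L}{(\ln L)^{k-1}}\le e^L.$$
Hence $\Gamma(k,\alpha)\le(1-\varepsilon-1/(2L))^{-1}$ for all large $L$, which is the stated bound. □
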